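# Tightness of Convex Lipschitz Certificates for Deep Neural Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programs such as LipSDP are a standard tool for bounding the Lipschitz constant of a neural network. With one hidden layer, they are known to be within a constant factor of the best bound that holds for all biases. For deeper networks, no guarantee independent of the width was available. This paper proves such a guarantee at every depth. We view the program as an instance of *neural feature repopulation* (Fang, Gu, Zhang and Zhang, 2019), in which neurons are reweighted without changing the function, and we round its dual one weight matrix at a time.

For ReLU networks with $L$ hidden layers, one output and $\ell_\infty$ perturbations, the worst-case ratio lies between $K^L$ and $K(K+\frac12)^{L-1}$, where $K$ is Grothendieck's constant. For activations with a symmetric range of slopes it is exactly $K^L$, and any smaller factor is NP-hard to achieve under the Unique Games Conjecture. We also obtain dimension-free guarantees for residual networks, recurrent networks and the multivariable circle criterion.

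## 1 Introduction

Lipschitz bounds for Deep Neural Networks (DNNs) are used to certify robustness and to prove that feedback loops are stable. Computing the Lipschitz constant is NP-hard (Virmaux and Scaman, 2018), so one relies on relaxations. A widely used one is the semidefinite program LipSDP of Fazlyab et al. (2019).

LipSDP does not depend on the biases. Its natural benchmark is therefore the largest Lipschitz constant that the weights can produce with any biases, known as the *formal global Lipschitz constant*. For one hidden layer, Wang, Prakriya and Jha (2022) proved that the semidefinite bound is within an absolute factor of this benchmark. They extended their programs to several layers but obtained no guarantee there. The benchmark then becomes the norm of a higher-order tensor, and general algorithms for such norms lose a power of the dimension. To the best of our knowledge, the following question has remained open even for two hidden layers.

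> Does LipSDP, or any polynomial-time method, approximate the formal global Lipschitz constant of a deep network within a factor independent of the width?

We show that LipSDP does. Our starting point is an idea that Fang et al. (2019) introduced to study training. They place importance weights on the neurons of each layer and compensate in the connections. The function is unchanged, so the importance weights affect only the regularizer, and suitable regularizers are convex in the importance weights of all layers jointly. We apply this idea to the operator norms of the layers. The resulting convex problem is LipSDP. In its dual, each neuron has one incoming and one outgoing direction, and these can be rounded independently.

Section 2 reviews earlier work. Section 3 defines the benchmark and the repopulation problem, and Section 4 describes the dual. Section 5 states the main results, and Section 6 concludes. Proofs are in the appendices.

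Our contributions are as follows.

- We prove a width-independent ratio for LipSDP at every depth, allowing arbitrary skip connections.
- We determine the ratio exactly for standard networks with symmetric slopes. For every slope range, exponential growth with depth is unavoidable in polynomial time unless P = NP.
- We find the sharp order $\exp(\Theta(\eta^2L))$ of the loss when the program is run with its slope range shrunk by a factor $\eta$.
- We show that the usual convex tests for recurrent networks estimate the worst-case growth rate within an absolute constant.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for Euclidean length. The norm of a matrix from $\ell_q$ to $\ell_{q'}$ is $\|M\|_{q\to q'}$, and $\|M\|=\|M\|_{2\to2}$. The letter $H$ denotes a Euclidean space of any finite dimension. Bold letters are arrays $\mathbf x=(\mathbf x_j)\in H^n$. We set $(M\mathbf x)_i=\sum_jM_{ij}\mathbf x_j$ and $\langle\mathbf x,\mathbf y\rangle=\sum_j\langle\mathbf x_j,\mathbf y_j\rangle$, and $\|\mathbf x\|_q$ is the $\ell_q$ norm of $(|\mathbf x_j|)_j$. The real Grothendieck constant $K$ satisfies $1.676<K<1.783$. We use $0^0=1$.

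## 2 Related Work

Table 1 compares the guarantees in the main case. Three lines of work are relevant.

**Table 1.** Approximation ratios for ReLU networks with one output and $\ell_\infty$ perturbations.

| Method | One hidden layer | $L$ hidden layers of width $m$ |
|---|---|---|
| General multilinear optimization | $O(1)$ | about $m^{(L-1)/2}$ |
| Semidefinite bound, earlier analysis | $K$ | no guarantee |
| Semidefinite bound, this work | $K$ | between $K^L$ and $K(K+\frac12)^{L-1}$ |

### 2.1 Lipschitz Certificates

Maximization over activation patterns appears in Virmaux and Scaman (2018) and Latorre et al. (2020). Semidefinite relaxations were proposed by Raghunathan et al. (2018) and Fazlyab et al. (2019). For one hidden layer and one output, Wang et al. (2022) obtained the ratios $K$ for $\ell_\infty$ and $\sqrt{\pi/2}$ for $\ell_2$. Theorem 2 recovers both at $L=1$. We also use an expansion over subsets of layers, which underlies the bounds of Combettes and Pesquet (2020).

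### 2.2 Grothendieck Inequalities

Alon and Naor (2006) turned Grothendieck's inequality into a rounding algorithm for bilinear forms. For general multilinear forms, the known ratios are polynomial in the dimension (Khot and Naor, 2008; He et al., 2013).

The closest analytic precedents are Krivine's (1974) inequality for Banach lattices and the change-of-density theorem of Johnson and Jones (1978). For symmetric slopes without skip connections, a loss of $K$ per matrix can also be derived from Krivine's inequality by placing suitable lattice norms on the layers. We give a direct rounding proof.

### 2.3 Diagonal Scaling in Control

Diagonal scaling is classical in robust control (Packard and Doyle, 1993). It also gives a standard test for the echo state property of recurrent networks (Buehner and Young, 2006). Against constant complex diagonal perturbations, it can be arbitrarily conservative (Treil, 2000). Megretski (1999) asked how conservative the circle criterion is, and Rump (2001) solved the matrix problem that he posed.

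For general switched systems in dimension $d$, quadratic Lyapunov functions estimate the growth rate within $\sqrt d$ (Ando and Shih, 1998; Blondel et al., 2005). The matrix cube theorem of Ben-Tal and Nemirovski (2002) is dimension-free, but it compares a convex test with the best quadratic Lyapunov function. Theorem 6 compares the test with the true growth rate.

## 3 Deep Neural Networks and Their Certificates

### 3.1 Standard DNN and Skip Connections

A DNN with $L\ge1$ hidden layers is given by $f^{(0)}=x$ and

$$
g^{(\ell)}=\sum_{k<\ell}W^{(\ell,k)}f^{(k)}+b^{(\ell)}\quad(\ell\in[L+1]),\qquad f^{(\ell)}=h(g^{(\ell)})\quad(\ell\in[L]). \tag{3.1}
$$

Its output is $g^{(L+1)}$. We call it *standard* if only the matrices $W^{(\ell)}=W^{(\ell,\ell-1)}$ are nonzero.

The activation $h$ acts coordinatewise, and its difference quotients lie in $[c-r,c+r]$ with $r>0$. For ReLU and tanh, $c=r=\frac12$. For the absolute value and the sine, $c=0$ and $r=1$.

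A *pattern* $s$ assigns a number $s^{(\ell)}_i\in[-1,1]$ to each hidden neuron. Delete the biases and let that neuron multiply its input by $c+rs_i^{(\ell)}$. Let $J(s)$ be the matrix of the resulting linear network. The formal global Lipschitz constant is

$$
\Lambda=\max_s\|J(s)\|_{q\to2}.
$$

The outputs at $x$ and $x'$ differ by $J(s)(x-x')$ for some $s$, so $\Lambda$ bounds the Lipschitz constant.

For the four activations above, $\Lambda$ equals the supremum of the Lipschitz constant over all biases. Indeed, $J$ is affine in each $s^{(\ell)}_i$, so the maximum is attained at a sign pattern. Biases chosen layer by layer realize the corresponding slopes at $x=0$, or approach them in the case of tanh.

We consider three settings, each with a constant $\kappa\le K$:

- **(A)** $q=\infty$ and one output, with $\kappa=K$.
- **(B)** $q=2$ and one output, with $\kappa=\sqrt{\pi/2}$.
- **(C)** $q=2$ and any number of outputs, with $\kappa=\pi/2$.

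### 3.2 Importance Weighted DNN

Consider a standard DNN. Following Fang et al. (2019), give each hidden layer a positive probability vector $p^{(\ell)}$ and write

$$
(W^{(\ell+1)}f^{(\ell)})_j=\sum_k\frac{W^{(\ell+1)}_{jk}}{p^{(\ell)}_k}\,f_k^{(\ell)}\,p_k^{(\ell)}.
$$

The function is unchanged, but each matrix is now an integral operator between weighted $L^2$ spaces.

Let $D_\ell=\operatorname{diag}(p^{(\ell)})$ and $D_{L+1}=I$. Take $D_0=I$ if $q=2$. If $q=\infty$, take $D_0=\operatorname{diag}(p^{(0)})$ for a positive probability vector on the inputs. Optimizing the product of the operator norms over all populations gives the certificate

$$
R=(|c|+r)^L\inf_p\prod_{\ell=1}^{L+1}\big\|D_\ell^{1/2}W^{(\ell)}D_{\ell-1}^{-1/2}\big\|. \tag{3.2}
$$

This problem becomes convex in unnormalized importance weights $t$. In that form it can also use the center $c$ and handle skip connections. Delete the biases in (3.1), put $z^{(0)}=x$, and substitute $f^{(\ell)}=cg^{(\ell)}+rz^{(\ell)}$, treating $z$ as a free variable. This gives matrices $G^{(\ell,k)}$ such that

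$$
g^{(\ell)}=\sum_{k<\ell}G^{(\ell,k)}z^{(k)}. \tag{3.3}
$$

Define $S^2$ as the infimum of $\omega$ over $t\ge0$ subject to

$$
|g^{(L+1)}|^2+\sum_{\ell=1}^L\sum_it_i^{(\ell)}(g_i^{(\ell)})^2\le\sum_{\ell=0}^L\sum_it_i^{(\ell)}(z_i^{(\ell)})^2\quad\text{for all }z. \tag{3.4}
$$

Here $\omega=\sum_it_i^{(0)}$ if $q=\infty$, while every $t_i^{(0)}$ equals $\omega$ if $q=2$.

Condition (3.4) is a linear matrix inequality in $t$. The identity

$$
(f-(c-r)g)(f-(c+r)g)=r^2(z^2-g^2)
$$

shows that for $q=2$ this program is LipSDP with one multiplier per neuron. For $q=\infty$ it is the version with an additional multiplier per input coordinate.

## 4 Vector-Valued Deep Neural Networks

The dual of the repopulation problem is a network whose neurons carry vectors.

**Definition 1.** A *vector state* consists of $H$-valued arrays $\mathbf z^{(\ell)}$ and $\mathbf g^{(\ell)}$ satisfying (3.3), $\|\mathbf z^{(0)}\|_q\le1$, and $|\mathbf z_i^{(\ell)}|\le|\mathbf g_i^{(\ell)}|$ at every hidden neuron.

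**Theorem 1 (Duality).** *The value $S$ is the maximum of $\|\mathbf g^{(L+1)}\|_2$ over vector states. In particular $\Lambda\le S$. For a standard DNN we have $S\le R$, with equality if $c=0$.*

In a vector state, every hidden neuron acts by a map

$$
\mathbf z_i=u_i\langle v_i,\mathbf g_i\rangle,\qquad |u_i|,|v_i|\le1. \tag{4.1}
$$

To see this, take $u_i=\mathbf z_i/|\mathbf g_i|$ and $v_i=\mathbf g_i/|\mathbf g_i|$, or take both to be zero if $\mathbf g_i=0$. We call a coordinatewise linear map of the form (4.1) a *gate*.

## 5 Tightness of Neural Feature Repopulation

### 5.1 Example with Two Hidden Layers

Take a standard DNN in setting (A), with $L=2$, $c=0$ and $r=1$. By Theorem 1 and (4.1), there is a unit vector $\xi$ such that

$$
S=\sum_{k,j,i}W^{(3)}_kW^{(2)}_{kj}W^{(1)}_{ji}\,\langle\xi,u_k^{(2)}\rangle\,\langle v_k^{(2)},u_j^{(1)}\rangle\,\langle v_j^{(1)},\mathbf x_i\rangle.
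$$

Grothendieck's inequality represents each of the last two inner products as $K$ times a correlation of random signs. We use independent signs for the two representations. Neuron $j$ then receives one sign for $v_j^{(1)}$ and another for $u_j^{(1)}$, and their product is an admissible slope. Neuron $k$ receives a sign multiplied by $\langle\xi,u_k^{(2)}\rangle\in[-1,1]$.

The expected output of this scalar network is $S/K^2$. Hence $S\le K^2\Lambda$ at every width.

### 5.2 Formal Results

Put $\theta=|c|/(|c|+r)$ for a standard DNN, and $\theta=1$ for any other architecture.

**Theorem 2 (Width-Independent Ratio).** *The following hold for all widths and all input dimensions.*

1. *In settings (A) and (B), $\ \Lambda\le S\le\kappa(K+\theta)^{L-1}\Lambda$.*
2. *In setting (C), $\ \Lambda\le S\le(K+\theta)^L\Lambda$. If $\theta=0$, then $S\le\kappa K^{L-1}\Lambda$.*

This answers the question of Section 1. The next two results show that the exponential dependence on depth is necessary.

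**Theorem 3 (Sharpness).** *Fix $L,c,r$ and one of the three settings. Taking suprema over standard DNNs with $\Lambda>0$,*

$$
\sup\frac S\Lambda\ge\kappa K^{L-1},\qquad \sup\frac R\Lambda=\Big(1+\frac{|c|}r\Big)^L\kappa K^{L-1}.
$$

*The first inequality is an equality when $c=0$.*

**Theorem 4 (Hardness).** *Fix $L$ and rational $c,r$. For standard DNNs in setting (A), it is NP-hard to compute a number in $[\Lambda,a^L\Lambda]$ for any constant $1\le a<\pi/2$. Under the Unique Games Conjecture, this holds for any $1\le a<K$. In settings (B) and (C), the same statements hold for $L\ge2$ with $a^{L-1}$ in place of $a^L$.*

Under that conjecture, repopulation thus attains the optimal polynomial-time ratio for standard DNNs with symmetric slopes in setting (A), at every depth.

### 5.3 Properties of Specific Architectures

#### 5.3.1 Residual Networks

A constant loss per layer is too coarse for a very deep network whose layers are nearly linear. In that regime it is natural to measure the loss through the range of slopes. For $\eta\in(0,1]$, let $S(\eta)$ be the value of the program for the interval $[c-\eta r,c+\eta r]$. The benchmark $\Lambda$ still refers to $[c-r,c+r]$.

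**Theorem 5 (Shrunken Slope Range).** *For every DNN, each of the three settings, and $\eta\le1/6$,*

$$
S(\eta)\le2e^{50\eta^2L}\Lambda.
$$

*For every $L$ and $\eta\in(0,1]$, there is a residual ReLU network of width $L+1$ with $\Lambda=1$ and $S(\eta)\ge\frac12(1+\eta^2)^{L/2}$.*

Shrinking the slope range by a factor of order $\sqrt L$ is therefore necessary and sufficient for a ratio independent of both width and depth.

#### 5.3.2 Recurrent Networks and the Circle Criterion

Consider the family of $d\times d$ matrices

$$
\mathcal M=\{A+B\operatorname{diag}(s)C:\ s\in[-1,1]^n\}.
$$

Its joint spectral radius is $\varrho=\lim_k\max_{M_j\in\mathcal M}\|M_k\cdots M_1\|^{1/k}$.

The recurrent network $x_{k+1}=h(Wx_k+b_k)$ corresponds to $(A,B,C)=(cW,rI,W)$. For the four activations of Section 3.1, $\varrho$ is the worst-case rate at which two trajectories separate, over all input sequences $(b_k)$.

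Let $\Gamma(\eta)$ be the infimum of $\gamma>0$ for which some $P\succ0$ and $t\ge0$ satisfy

$$
|Ax+\eta Bz|_P^2+\sum_it_i(Cx)_i^2\le\gamma^2|x|_P^2+\sum_it_iz_i^2\quad\text{for all }x,z, \tag{5.1}
$$

where $|x|_P^2=x^\top Px$. The condition $\Gamma(\eta)<1$ is the multivariable circle criterion with diagonal multipliers, for gains in $[-\eta,\eta]$.

**Theorem 6 (Dimension-Free Stability Tests).**

1. *For every family $\mathcal M$, $\ \varrho\le\Gamma(1)\le(K+1)\varrho$.*
2. *For a recurrent network,*
$$
\Gamma(1)\le\Big(K+\frac{|c|}{|c|+r}\Big)\varrho,\qquad \inf_{D\succ0\text{ diagonal}}\|DWD^{-1}\|\le\frac Kr\varrho.
$$
*The first constant cannot be reduced below $K$, and the second is optimal.*
3. *If $\varrho\le e^{-\delta}$ with $0<\delta\le1$, then $\Gamma(\sqrt\delta/8)<1$. If $e^{2\delta}-1<\eta^2\le1$, some family has $\varrho=e^{-\delta}$ and $\Gamma(\eta)>1$.*

Interval matrices have the form $\mathcal M$, with one gain per entry. Part 1 approximates their joint spectral radius within a factor $2.79$ in every dimension. Part 2 shows that the diagonal echo state test for tanh networks loses exactly $2K$ in the worst case. Part 3 shows that the worst-case loss of the circle criterion in the size of the gains is $\Theta(\delta^{-1/2})$ for systems with decay rate $\delta$, uniformly over the number of states and loops.

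## 6 Conclusion

Optimizing the importance weights of the neurons gives Lipschitz and stability certificates whose accuracy does not deteriorate with width. For standard networks with symmetric slopes, the loss is exactly Grothendieck's constant per additional layer.

Two limits remain. For standard ReLU networks, we locate the loss of LipSDP per layer in $[K,K+\frac12]$ but do not determine it. Our guarantees also refer to the worst case over biases, and a particular choice of biases may give a much smaller Lipschitz constant.

## References

- Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*
- Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM.*
- Ando, T. and Shih, M.-H. (1998). Simultaneous contractibility. *SIAM J. Matrix Anal. Appl.*
- Ben-Tal, A. and Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*
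- Blondel, V., Nesterov, Y. and Theys, J. (2005). On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*
- Briët, J., Regev, O. and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing.*
- Buehner, M. and Young, P. (2006). A tighter bound for the echo state property. *IEEE Trans. Neural Networks.*
- Combettes, P. L. and Pesquet, J.-C. (2020). Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*
- Fang, C., Gu, Y., Zhang, W. and Zhang, T. (2019). Convex formulation of overparameterized deep neural networks. arXiv:1911.07626.
- Fazlyab, M., Robey, A., Hassani, H., Morari, M. and Pappas, G. (2019). Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS.*
- He, S., Li, Z. and Zhang, S. (2013). Approximation algorithms for discrete polynomial optimization. *J. Oper. Res. Soc. China.*
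- Johnson, W. B. and Jones, L. (1978). Every $L_p$ operator is an $L_2$ operator. *Proc. AMS.*
- Khot, S. and Naor, A. (2008). Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*
- Krivine, J.-L. (1974). Théorèmes de factorisation dans les espaces réticulés. *Séminaire Maurey–Schwartz.*
- Latorre, F., Rolland, P. and Cevher, V. (2020). Lipschitz constant estimation of neural networks via sparse polynomial optimization. *ICLR.*
- Megretski, A. (1999). How conservative is the circle criterion? In *Open Problems in Mathematical Systems and Control Theory.*
- Packard, A. and Doyle, J. (1993). The complex structured singular value. *Automatica.*
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. AMS.*
- Raghavendra, P. and Steurer, D. (2009). Towards computing the Grothendieck constant. *SODA.*
- Raghunathan, A., Steinhardt, J. and Liang, P. (2018). Certified defenses against adversarial examples. *ICLR.*
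- Rump, S. M. (2001). Conservatism of the circle criterion: solution of a problem posed by A. Megretski. *IEEE Trans. Automat. Control.*
- Treil, S. (2000). The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint.
- Virmaux, A. and Scaman, K. (2018). Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS.*
- Wang, Z., Prakriya, G. and Jha, S. (2022). A quantitative geometric approach to neural-network smoothness. *NeurIPS.*

## A Preliminary

### A.1 Known Results

Let $\|M\|^H_{q\to1}$ be the maximum of $\|M\mathbf x\|_1$ over all $H$ and all arrays with $\|\mathbf x\|_q\le1$. Put $\kappa_\infty=K$ and $\kappa_2=\sqrt{\pi/2}$.

**Grothendieck's inequality and its little version** (see Pisier, 2012). For $q\in\{2,\infty\}$,

$$
\sup_{M\ne0}\frac{\|M\|^H_{q\to1}}{\|M\|_{q\to1}}=\kappa_q, \tag{A.1}
$$

where $M$ ranges over real matrices of all sizes.

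**Hardness.** Approximating $\|M\|_{\infty\to1}$ within any constant factor below $\pi/2$ is NP-hard, even for positive semidefinite $M$ (Briët et al., 2017). Under the Unique Games Conjecture, for general $M$, it is NP-hard within any constant factor below $K$ (Raghavendra and Steurer, 2009).

### A.2 Rounding One Matrix

The following is a standard reformulation of (A.1).

**Lemma 1.** *Let $q\in\{2,\infty\}$, $\|\mathbf x\|_q\le1$ and $|v_i|\le1$. There are a random real vector $X$ and random numbers $a_i\in[-1,1]$ such that*

$$
\mathbb E\|X\|_q\le1,\qquad\mathbb E[a_iX_j]=\langle v_i,\mathbf x_j\rangle/\kappa_q.
$$

*If $q=\infty$, the entries of $X$ are signs.*

*Proof.* For $q=\infty$, (A.1) and the separation theorem place the matrix $(\langle v_i,\mathbf x_j\rangle/K)$ in the convex hull of the rank-one sign matrices. For $q=2$, take a standard Gaussian vector $\zeta\in H$ and set $X_j=\langle\mathbf x_j,\zeta\rangle$ and $a_i=|v_i|\operatorname{sign}\langle v_i,\zeta\rangle$. ∎

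## B Proof of Theorem 1: Duality

**Step 1. The dual program.** Choose $C_0$ such that $|g^{(\ell)}|^2\le C_0\sum_{k<\ell}|z^{(k)}|^2$ for every $\ell$. For $k=L,L-1,\dots,0$, give all entries of $t^{(k)}$ a common value

$$
a_k>C_0\Big(1+\sum_{k<\ell\le L}a_\ell\Big).
$$

Then (3.4) is strict for $z\ne0$. Slater's condition gives strong duality and attainment in the dual.

The dual variable is a positive semidefinite matrix, hence the Gram matrix of an array $\mathbf z$. The dual objective is $\|\mathbf g^{(L+1)}\|_2^2$. The variable $t_i^{(\ell)}$ with $\ell\ge1$ gives the constraint $|\mathbf z^{(\ell)}_i|\le|\mathbf g^{(\ell)}_i|$, and the input weights give $\|\mathbf z^{(0)}\|_q\le1$. This proves the first claim. Restricting to $H=\mathbb R$ gives the value $\Lambda$, so $\Lambda\le S$.

**Step 2. Comparison with $R$.** Suppose the DNN is standard and $c=0$. The only nonzero blocks in (3.3) are $G^{(1,0)}=W^{(1)}$ and $G^{(\ell+1,\ell)}=rW^{(\ell+1)}$ for $\ell\in[L]$.

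By strict feasibility we may restrict to $t>0$. Write $\operatorname{diag}(t^{(\ell)})=a_\ell D_\ell$, with $a_0=\omega$, and put $a_{L+1}=1$. Condition (3.4) splits into

$$
a_\ell\ge a_{\ell+1}\big\|D_{\ell+1}^{1/2}G^{(\ell+1,\ell)}D_\ell^{-1/2}\big\|^2,\qquad0\le\ell\le L.
$$

Minimizing $a_0$ gives $S=R$.

For general $c$, it follows that $R$ is the value of the program for the symmetric interval of radius $|c|+r$. The constraint $|\mathbf f_i-c\mathbf g_i|\le r|\mathbf g_i|$ implies $|\mathbf f_i|\le(|c|+r)|\mathbf g_i|$. Step 1 therefore gives $S\le R$. ∎

## C Proof of Theorem 2: Width-Independent Ratio

**Step 1. Rounding a chain.**

**Lemma 2.** *Let $k\ge1$, let $B_0,\dots,B_k$ be real matrices, and let $U^1,\dots,U^k$ be gates. Let $\|\mathbf x\|_q\le1$ and $\|\boldsymbol\xi\|_{q'}\le1$, where $q,q'\in\{2,\infty\}$. Put $\kappa'=1$ if $\boldsymbol\xi$ has a single entry, and $\kappa'=\kappa_{q'}$ otherwise. Then*

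$$
\langle\boldsymbol\xi,B_kU^k\cdots B_1U^1B_0\mathbf x\rangle\le\kappa_q\kappa'K^{k-1}\max\ y^\top B_k\operatorname{diag}(s^k)\cdots B_1\operatorname{diag}(s^1)B_0x,
$$

*where the maximum is over $\|x\|_q\le1$, $\|y\|_{q'}\le1$ and $\|s^j\|_\infty\le1$.*

*Proof.* Let $u^j_i,v^j_i$ describe $U^j$ as in (4.1). The left side is a sum over index paths $(i_0,\dots,i_{k+1})$. Each term is a product of matrix entries multiplied by

$$
\langle\boldsymbol\xi_{i_{k+1}},u^k_{i_k}\rangle\ \prod_{j=1}^{k-1}\langle v^{j+1}_{i_{j+1}},u^j_{i_j}\rangle\ \langle v^1_{i_1},\mathbf x_{i_0}\rangle. \tag{C.1}
$$

Apply Lemma 1 independently to these $k+1$ families of inner products. This gives independent pairs $(X,a^1),(b^1,a^2),\dots,(b^{k-1},a^k),(b^k,Y)$ with

$$
\mathbb E[a^1_iX_{i'}]=\frac{\langle v_i^1,\mathbf x_{i'}\rangle}{\kappa_q},\qquad
\mathbb E[a_i^{j+1}b^j_{i'}]=\frac{\langle v_i^{j+1},u^j_{i'}\rangle}K,\qquad
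\mathbb E[Y_ib^k_{i'}]=\frac{\langle\boldsymbol\xi_i,u^k_{i'}\rangle}{\kappa'}.
$$

If $\boldsymbol\xi$ has a single entry, take $Y=1$ and $b_i^k=\langle\boldsymbol\xi_1,u_i^k\rangle$ for the last pair.

Set $s_i^j=a_i^jb_i^j\in[-1,1]$. By independence, (C.1) equals

$$
\kappa_q\kappa'K^{k-1}\,\mathbb E\big[Y_{i_{k+1}}s^k_{i_k}\cdots s^1_{i_1}X_{i_0}\big].
$$

Sum over paths and use $\mathbb E[\|X\|_q\|Y\|_{q'}]=\mathbb E\|X\|_q\,\mathbb E\|Y\|_{q'}\le1$. ∎

In settings (A), (B) and (C), the factor in Lemma 2 is $\kappa K^{k-1}\le K^k$. For $k=0$, the corresponding inequality holds with factor $1$. This follows from the triangle inequality in (A), and by summing squares over the coordinates of $H$ in (B) and (C).

**Step 2. Splitting the network into chains.** Consider a network with $N$ hidden layers. Repeated substitution in (3.3) gives $J(s)=\sum_{T\subseteq[N]}J_T(s)$. Here $J_\emptyset=G^{(N+1,0)}$, and for $T=\{\ell_1<\dots<\ell_k\}$,

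$$
J_T(s)=G^{(N+1,\ell_k)}\operatorname{diag}(s^{(\ell_k)})\,G^{(\ell_k,\ell_{k-1})}\cdots\operatorname{diag}(s^{(\ell_1)})\,G^{(\ell_1,0)}.
$$

Gates are linear. Hence the output of a vector state with input $\mathbf x$ is $\sum_TJ_T(U)\mathbf x$, where its gates replace the diagonal matrices.

We claim that, in any matrix norm,

$$
\max_s\|J_T(s)\|\le\theta^{N-|T|}\max_s\|J(s)\|. \tag{C.2}
$$

Given $s$, form a random pattern $s'$ by multiplying $s^{(\ell)}$ by an independent uniform sign $\epsilon_\ell$ for each $\ell\in T$, and setting the other layers to zero. Then

$$
J_T(s)=\mathbb E\Big[J(s')\prod_{\ell\in T}\epsilon_\ell\Big],
$$

which proves (C.2) for $\theta=1$.

For a standard DNN, $J_T(s)$ is the product of the weight matrices with $r\operatorname{diag}(s^{(\ell)})$ inserted for $\ell\in T$ and $cI$ inserted for $\ell\notin T$. If $c=0$, it vanishes unless $T=[N]$, and (C.2) follows. If $c\ne0$, set every entry of $s'$ outside the layers of $T$ to $\operatorname{sign}(c)$ instead of zero. Those layers then have slope $c/\theta$, so the same expectation equals $\theta^{-(N-|T|)}J_T(s)$. This proves (C.2).

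**Step 3. Setting (C).** Take an optimal vector state and pair its output with an array $\boldsymbol\xi$ of unit $\ell_2$ norm attaining the value $S$. Steps 1 and 2 give

$$
S\le\Big(\theta^L+\sum_{k=1}^L\binom Lk\kappa K^{k-1}\theta^{L-k}\Big)\Lambda.
$$

The factor is at most $(K+\theta)^L$, and it equals $\kappa K^{L-1}$ when $\theta=0$.

**Step 4. Settings (A) and (B).** Here $\kappa=\kappa_q$. We absorb the last hidden layer into the output norm. Define

$$
y_0=\sum_{k<L}G^{(L+1,k)}z^{(k)},\qquad y_i=G^{(L+1,L)}_i\,g_i^{(L)}.
$$

The vector $y$ is the output of a network with $L-1$ hidden layers, whose pattern matrix we call $\tilde J(s)$. If the original network is standard, so is this one, because $y_0=cW^{(L+1)}g^{(L)}$.

The original scalar output is $y_0+\sum_is_i^{(L)}y_i$. Its largest absolute value over $s^{(L)}$ is $\|y\|_1$. Hence $\max_s\|\tilde J(s)\|_{q\to1}=\Lambda$.

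In an optimal vector state, $S\le\|\mathbf y\|_1=\langle\boldsymbol\xi,\mathbf y\rangle$ for some $\|\boldsymbol\xi\|_\infty\le1$. Expand $\mathbf y$ into chains. The chain $T\subseteq[L-1]$ loses a factor of at most $\kappa_qK^{|T|}$. This follows from Lemma 2 with $q'=\infty$ if $T\ne\emptyset$, and from (A.1) if $T=\emptyset$. By (C.2),

$$
S\le\kappa\sum_{T\subseteq[L-1]}K^{|T|}\theta^{L-1-|T|}\Lambda=\kappa(K+\theta)^{L-1}\Lambda.\qquad∎
$$

## D Proofs of Theorems 3 and 4: Sharpness and Hardness

**Step 1. A network in which norms multiply.** Take any matrices $M_1,\dots,M_{L+1}$. Hidden layer $\ell$ has a neuron $(\tau,i,j)$ for each sign $\tau\in\{\pm1\}$, each row $i$ of $M_\ell$, and each column $j$ of $M_{\ell+1}$. Put $y^{(0)}=x$ and

$$
g^{(\ell)}_{\tau ij}=\frac\tau{2r}\,(M_\ell y^{(\ell-1)})_i,\qquad y_j^{(\ell)}=\sum_{\tau,i}f^{(\ell)}_{\tau ij}. \tag{D.1}
$$

The output is $M_{L+1}y^{(L)}$. This is a standard DNN, since $g^{(\ell+1)}$ is linear in $f^{(\ell)}$.

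In a vector state, the terms $c\,\mathbf g^{(\ell)}_{\tau ij}$ cancel in the sum over $\tau$. Thus $\mathbf y_j^{(\ell)}=r\sum_{\tau,i}\mathbf z^{(\ell)}_{\tau ij}$. Each $\mathbf z^{(\ell)}_{\tau ij}$ ranges freely over the centered ball of radius $|(M_\ell\mathbf y^{(\ell-1)})_i|/(2r)$, and different $j$ use different neurons. The attainable arrays $\mathbf y^{(\ell)}$ are therefore exactly those with

$$
\|\mathbf y^{(\ell)}\|_\infty\le\|M_\ell\mathbf y^{(\ell-1)}\|_1. \tag{D.2}
$$

This holds for every $H$, including $H=\mathbb R$. By duality, the largest value of $\|M_{L+1}\mathbf y\|_2$ over $\|\mathbf y\|_\infty\le1$ is the largest value of $\|M_{L+1}^\top\boldsymbol\xi\|_1$ over $\|\boldsymbol\xi\|_2\le1$. Consequently,

$$
\begin{aligned}
\Lambda&=\|M_1\|_{q\to1}\ \prod_{\ell=2}^L\|M_\ell\|_{\infty\to1}\ \|M_{L+1}^\top\|_{2\to1},\\
S&=\|M_1\|^H_{q\to1}\ \prod_{\ell=2}^L\|M_\ell\|^H_{\infty\to1}\ \|M_{L+1}^\top\|^H_{2\to1}.
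\end{aligned} \tag{D.3}
$$

**Step 2. Theorem 3.** In settings (A) and (B), take $M_{L+1}=(1)$. Choose every remaining matrix to be nearly extremal in (A.1). By (D.3), $S/\Lambda$ approaches $\kappa K^{L-1}$. For $c=0$, Theorem 2 gives the matching upper bound.

Put $\beta=|c|+r$. By Appendix B, $R$ is the value of the program for the interval $[-\beta,\beta]$. The benchmark for that interval is $(\beta/r)^L\max_s\|J_{[L]}(s)\|_{q\to2}$, which is at most $(\beta/r)^L\Lambda$ by (C.2). Theorem 2 gives

$$
R\le(\beta/r)^L\kappa K^{L-1}\Lambda.
$$

For the network (D.1), using the interval $[-\beta,\beta]$ multiplies the right side of (D.2) by $\beta/r$. Thus $R=(\beta/r)^LS$ for that network, and the bound is sharp. ∎

**Step 3. Theorem 4.** Given a rational matrix $M$, take $M_1=\dots=M_L=M$ and $M_{L+1}=(1)$. The network has polynomial size, and $\Lambda=\|M\|_{\infty\to1}^L$ in setting (A). Taking $L$-th roots turns an $a^L$-approximation of $\Lambda$ into an $a$-approximation of $\|M\|_{\infty\to1}$. The hardness results of Appendix A.1 now apply. For $q=2$, take $M_1=(1)$ instead, so that $\Lambda=\|M\|_{\infty\to1}^{L-1}$. ∎

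## E Proof of Theorem 5: Shrunken Slope Range

The vector states for $S(\eta)$ are described by (3.3) with the constraints $|\mathbf z_i^{(\ell)}|\le\eta|\mathbf g_i^{(\ell)}|$. Hence, for suitable gates and arrays with $\|\mathbf x\|_q,\|\boldsymbol\xi\|_2\le1$,

$$
S(\eta)=\sum_{T\subseteq[L]}\eta^{|T|}\langle\boldsymbol\xi,J_T(U)\mathbf x\rangle. \tag{E.1}
$$

We combine many terms into one chain, using the color-coding idea of Alon et al. (1995).

**Step 1. Coloring the layers.** Put $n=\lfloor1/(36\eta^2)\rfloor$, so that $n\ge1/(72\eta^2)$. Divide $[L]$ into $N=\lceil L/n\rceil$ consecutive blocks of at most $n$ layers. The *profile* of $T$ is $(k_1,\dots,k_N)$, where $k_b$ counts its elements in block $b$.

Fix a profile with $k=\sum_bk_b\ge1$. Allocate the colors $1,\dots,k$ to the blocks in order, with $k_b$ colors for block $b$. Independently give each layer a uniformly random color of its block. Layers of a block with $k_b=0$ remain uncolored.

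Let $\mathcal T$ be the family of sets $\{\ell_1<\dots<\ell_k\}$ in which $\ell_j$ has color $j$ for every $j$. Every member of $\mathcal T$ has the chosen profile. Each set with that profile belongs to $\mathcal T$ with probability $\lambda=\prod_bk_b^{-k_b}$.

**Step 2. A coloring gives a single chain.** If a color is unused, $\mathcal T$ is empty. Otherwise, let stage $j$ consist of all neurons in layers of color $j$. Between consecutive stages, use the block $G^{(\ell',\ell)}$ when $\ell<\ell'$ and zero otherwise. Connect the input and output by the corresponding blocks of $G$. The resulting chain has $k$ gates and equals $\sum_{T\in\mathcal T}J_T(U)$.

Each layer occurs in at most one stage. Every scalar version of this chain therefore equals $\sum_{T\in\mathcal T}J_T(s)$ for a single pattern $s$.

Fix $s$ and real vectors with $\|x\|_q,\|y\|_2\le1$. For $\epsilon\in\{\pm1\}^L$, define

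$$
F(\epsilon)=y^\top J(\epsilon_1s^{(1)},\dots,\epsilon_Ls^{(L)})\,x.
$$

Then $|F|\le\Lambda$, and the Fourier coefficients of $F$ are $y^\top J_T(s)x$. By Parseval and Cauchy–Schwarz, their sum over $\mathcal T$ is at most $\sqrt{|\mathcal T|}\,\Lambda$. Lemma 2 gives

$$
\sum_{T\in\mathcal T}\langle\boldsymbol\xi,J_T(U)\mathbf x\rangle\le K^k\sqrt{|\mathcal T|}\,\Lambda.
$$

**Step 3. Summing over profiles.** Average over colorings and divide by $\lambda$. Since $\mathbb E|\mathcal T|\le\lambda\prod_b\binom n{k_b}$, the sets with the chosen profile contribute to (E.1) at most

$$
(\eta K)^k\Lambda\prod_b\left(\binom n{k_b}k_b^{k_b}\right)^{1/2}\le\big(\eta K\sqrt{en}\big)^k\Lambda\le2^{-k}\Lambda.
$$

Here we used $\binom nj\le(en/j)^j$ and $K\sqrt e<3$. The empty set contributes at most $\Lambda$. Summing over all profiles yields

$$
S(\eta)\le2^N\Lambda\le2^{1+72\eta^2L}\Lambda\le2e^{50\eta^2L}\Lambda.
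$$

**Step 4. The lower bound.** Let $\Pi$ be the cyclic shift on coordinates $0,\dots,L$, and let $h$ be ReLU. For a scalar input $x$, set

$$
x^{(0)}=(x,0,\dots,0),\qquad x^{(\ell)}=x^{(\ell-1)}+(\Pi-I)\,h(x^{(\ell-1)}).
$$

The output is $\sum_j\sigma_jx_j^{(L)}$, with signs $\sigma_j$ chosen below. For any slopes in $[0,1]$, each layer is a column-stochastic matrix. Thus $\Lambda\le1$, and zero slopes show that $\Lambda=1$.

Identify $H=\mathbb R^2$ with $\mathbb C$. Take input $1$ and let every neuron multiply by $\mu=(1+\mathrm i\eta)/2$, which is admissible for $S(\eta)$. Then

$$
\mathbf x_j^{(L)}=\binom Lj\mu^j(1-\mu)^{L-j},\qquad\sum_j|\mathbf x_j^{(L)}|=(1+\eta^2)^{L/2}.
$$

The absolute real parts or the absolute imaginary parts sum to at least half of this value. Choosing $\sigma_j$ to match their signs gives $S(\eta)\ge\frac12(1+\eta^2)^{L/2}$. ∎

## F Proof of Theorem 6: Dimension-Free Stability Tests

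A *vector trajectory* satisfies

$$
\mathbf x^{k+1}=A\mathbf x^k+\eta B\mathbf z^k,\qquad|\mathbf z_i^k|\le|(C\mathbf x^k)_i|.
$$

Unrolling $k$ steps gives a network with $k$ hidden layers in setting (C). Its benchmark $\Lambda_k$ satisfies $\Lambda_k^{1/k}\to\varrho$. By Theorem 1, its program value $S_k(\eta)$ is the largest $\|\mathbf x^k\|_2$ over vector trajectories with $\|\mathbf x^0\|_2\le1$.

**Step 1. We prove that $\Gamma(\eta)=\lim_kS_k(\eta)^{1/k}$.** If (5.1) holds, summing it over the coordinates of $H$ gives

$$
S_k(\eta)\le(\|P\|\,\|P^{-1}\|)^{1/2}\gamma^k.
$$

Conversely, let $0<\gamma<\Gamma(\eta)$. As $P\succ0$ and $t\ge0$ vary, the right side of (5.1) minus the left side ranges over a convex cone of quadratic forms. This cone misses the open cone of positive definite forms. Separating the two cones gives a nonzero positive semidefinite matrix, which is the Gram matrix of some arrays $(\mathbf x,\mathbf z)$. Letting $P\to0$, and then taking $t=0$, gives

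$$
|\mathbf z_i|\le|(C\mathbf x)_i|,\qquad\operatorname{Gram}(A\mathbf x+\eta B\mathbf z)\succeq\gamma^2\operatorname{Gram}(\mathbf x).
$$

We have $\mathbf x\ne0$, since otherwise $\mathbf z=0$ as well.

Work in a space $H$ of dimension $2d+n$ and start from $\mathbf x^0=\mathbf x$. Suppose that $\operatorname{Gram}(\mathbf x^k)\succeq\gamma^{2k}\operatorname{Gram}(\mathbf x)$. Up to an orthogonal map of $H$, we can write $\mathbf x^k=\gamma^k\mathbf x\oplus\mathbf w$ for some array $\mathbf w$. The choice $\mathbf z^k=\gamma^k\mathbf z\oplus0$ is admissible and gives

$$
\mathbf x^{k+1}=\gamma^k(A\mathbf x+\eta B\mathbf z)\oplus A\mathbf w.
$$

The Gram inequality therefore holds at step $k+1$. Taking traces gives $S_k(\eta)\ge\gamma^k$ for all $k$, which proves the claim.

**Step 2. Upper bounds.** Apply Theorem 2 to the unrolled network and take $k$-th roots. With $\theta=1$, this proves part 1. A recurrent network unrolls to a standard DNN, which gives the first bound of part 2. Similarly, Theorem 5 gives $\Gamma(\eta)\le e^{50\eta^2}\varrho$ for $\eta\le1/6$. Taking $\eta=\sqrt\delta/8$ proves the first claim of part 3.

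For $(A,B,C)=(0,I,W)$ and $\eta=1$, condition (5.1) reads

$$
P\preceq\operatorname{diag}(t),\qquad W^\top\operatorname{diag}(t)W\preceq\gamma^2P.
$$

Hence $\Gamma(1)=\inf_D\|DWD^{-1}\|$ for this family. By the case $c=0$, this is at most $K$ times the joint spectral radius of $\{\operatorname{diag}(s)W\}$. That radius is at most $\varrho/r$, because $r\operatorname{diag}(s)W$ is half the difference of two matrices in the family of the recurrent network. This proves the second bound of part 2.

**Step 3. Sharpness in part 2.** Take a square matrix $M$ that is nearly extremal in (A.1) for $q=\infty$. Let $W$ be the matrix between consecutive hidden layers of (D.1) when every $M_\ell$ equals $M$.

The state at each step is bounded by a constant times $\|\mathbf y\|_\infty$ at the previous step, and $\mathbf y$ is a fixed linear function of the state. The state and $\mathbf y$ thus have the same maximal growth rate. By (D.2) and Step 1,

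$$
\varrho=\|M\|_{\infty\to1},\qquad\Gamma(1)=\|M\|^H_{\infty\to1}.
$$

Keeping $W$ fixed and using the interval $[-1,1]$ multiplies the right side of (D.2) by $1/r$. Therefore $\inf_D\|DWD^{-1}\|=\|M\|^H_{\infty\to1}/r$. Both sharpness claims follow.

**Step 4. Sharpness in part 3.** Let $\Pi$ be the cyclic shift on $d$ coordinates, and take

$$
A=e^{-\delta}(I+\Pi)/2,\qquad B=e^{-\delta}(\Pi-I)/2,\qquad C=I.
$$

Every matrix of $\mathcal M$ is $e^{-\delta}$ times a column-stochastic matrix, so $\varrho=e^{-\delta}$.

Take $H=\mathbb C$, start from an eigenvector of $\Pi$ with eigenvalue $e^{\mathrm i\phi}$, and choose $\mathbf z^k=\mathrm i\mathbf x^k$. Each step multiplies the norm by

$$
e^{-\delta}\,|\cos(\phi/2)-\eta\sin(\phi/2)|.
$$

As $d\to\infty$, the maximum over the eigenvalues tends to $e^{-\delta}\sqrt{1+\eta^2}>1$. Step 1 gives $\Gamma(\eta)>1$ for large $d$. ∎
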